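# On propagation of chaos without resampling for the Wasserstein–Fisher–Rao gradient flow in entropic mean-field optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Wasserstein–Fisher–Rao gradient flow of an entropy-regularized convex energy on the torus, together with its simplest particle approximation. Langevin particles carry weights, which are updated through a kernel density estimate and are never resampled. Such weights are normally expected to degenerate. We prove that for a small bandwidth the opposite happens: the contribution of each particle to its own density estimate drives the weights back towards uniform along a logistic equation. As a consequence, the time-discretized $N$-particle algorithm follows the unkernelized flow within Wasserstein distance $O(N^{-1/(d+6)})$. This holds for $\exp(N^c)$ steps for every smooth convex energy, and uniformly over all times for every smooth sampling problem and for weakly nonlinear energies. If the kernel estimate is replaced by the exact density, the weights in the sampling problem collapse onto one particle.

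## 1 INTRODUCTION

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$. This paper concerns the entropic mean-field problem
$$\min_{m\in\mathcal P(\mathbb T)}V^\sigma(m),\qquad V^\sigma(m):=F(m)+\sigma\operatorname{KL}(m|\pi),\tag{1}$$
with $F$ convex, $\sigma>0$ and $\pi=e^{-U}$. Nonlinear $F$ arise from wide two-layer neural networks. For affine $F$, solving (1) means sampling from a Gibbs measure, which need not be log-concave.

The Wasserstein gradient flow of $V^\sigma$ transports mass, and the Fisher–Rao flow reweights it. The Wasserstein–Fisher–Rao (WFR) flow does both. Its natural approximation consists of diffusing particles with evolving weights. The weight equation contains the logarithm of the current density, which has to be estimated with a kernel.

Lazić, Liu and Majka (2026) analyse the pure Fisher–Rao case, where particles do not move. Their propagation of chaos result is qualitative, and it concerns a fixed bandwidth and a finite horizon. They leave two problems open. The first (their Remark 2.8) is to treat the entropic WFR flow, which they expect to work better in practice. The second (their Section 4) is to control jointly the errors due to running time, bandwidth, particle number and time step.

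Once particles move, a further obstacle appears. A weight is then a product of random factors along a path, and such products typically degenerate (Kong et al., 1994). For this reason, time-uniform results for weighted particles usually rely on resampling (Del Moral and Guionnet, 2001; Whiteley et al., 2016). We show that the kernelized entropy makes resampling unnecessary, and we answer both questions for the WFR algorithm.

### 1.1 Contributions

- In Section 2, we prove quantitative long-time propagation of chaos for the weighted particle system, with the unkernelized WFR flow as its limit. We also show that the weights return to nearly uniform values.
- In Section 3, we identify the mechanism, and we show that it disappears when the density is known exactly.
- In Section 4, we bound the total error of the algorithm. The resulting rate $N^{-1/(d+6)}$ should be compared with $N^{-1/d}$, which no measure with $N$ atoms can beat.

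## 2 MAIN RESULTS

### 2.1 Preliminaries

**Assumption 1.** The potential $U$ is smooth. The functional $F$ is convex along linear interpolations and has jointly continuous flat derivatives of orders one, two and three. These are smooth in the space variables, and each spatial derivative is bounded uniformly in the measure.

**Assumption 2.** The initial law $\mu_0$ has a smooth positive density. The kernel $K_\varepsilon$ is the periodization of $\varepsilon^{-d}(\xi*\xi)(\cdot/\varepsilon)$, where $\xi$ is an even Schwartz probability density on $\mathbb R^d$, for instance a Gaussian.

We identify measures with their densities and write $\mathcal W_2$ for the 2-Wasserstein distance. Set
$$\Phi(m,\cdot):=\frac1\sigma\frac{\delta F}{\delta m}(m,\cdot)+U,\qquad g[m]:=\frac{e^{-\Phi(m,\cdot)}}{\int e^{-\Phi(m,\cdot)}},\qquad a(m,\cdot):=\log\frac m{g[m]}-\operatorname{KL}(m|g[m]).$$
Thus $\sigma a$ is the centred flat derivative of $V^\sigma$. For a finite positive measure $m$, we define $g[m]$ by first normalizing $m$.

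### 2.2 Mean-field dynamics corresponding to the WFR flow

After time is multiplied by $\sigma$, the WFR flow reads
$$\partial_t\mu_t=\Delta\mu_t+\nabla\cdot\big(\mu_t\nabla\Phi(\mu_t,\cdot)\big)-\mu_t\,a(\mu_t,\cdot).\tag{2}$$
The single-particle system proposed by Lazić et al. (2026) becomes
$$d\bar X_t=-\nabla\Phi(\mu_t,\bar X_t)\,dt+\sqrt2\,dB_t,\qquad d\bar w_t=-\bar w_t\,a(\mu_t,\bar X_t)\,dt,\tag{3}$$
with $\bar X_0\sim\mu_0$ and $\bar w_0=1$.

**Proposition 2.1.** *Under Assumptions 1 and 2, equation (2) has a unique global smooth positive solution, and $\mathbb E[\bar w_t\varphi(\bar X_t)]=\int\varphi\,d\mu_t$ for continuous $\varphi$. Problem (1) has a unique minimizer $m^\ast=g[m^\ast]$, and $\|\mu_t-m^\ast\|_\infty\le Ce^{-t/2}$.*

### 2.3 Interacting particle system and propagation of chaos

Fix a step $h>0$ and independent Brownian motions $B^1,\dots,B^N$. Draw $X^i_0$ independently from $\mu_0$ and set $W_0^i=1$. With $\mu_n^N:=\frac1N\sum_iW^i_n\delta_{X^i_n}$, define
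$$X^i_{n+1}=X^i_n-h\nabla\Phi(\mu^N_n,X^i_n)+\sqrt2\,(B^i_{(n+1)h}-B^i_{nh}),\tag{4}$$
$$W^i_{n+1}\propto W^i_n\exp\Big(-h\Big[\Phi(\mu_n^N,X^i_{n+1})+\log\frac1N\sum_{j=1}^NW^j_nK_\varepsilon(X^i_{n+1}-X^j_{n+1})\Big]\Big),\tag{5}$$
where the weights are normalized to sum to $N$. The sum in (5) includes $j=i$.

We measure the bandwidth and the spread of the weights by
$$k:=\frac N{K_\varepsilon(0)}\asymp N\varepsilon^d,\qquad R_n:=\frac{\max_iW^i_n}{\min_iW_n^i}.$$
Up to a constant, $k$ is the typical number of particles within one bandwidth of a point. The effective sample size $\operatorname{ESS}_n:=N^2/\sum_i(W^i_n)^2$ is at least $N/R_n$.

**Theorem 2.2.** *Let Assumptions 1 and 2 hold and fix $\alpha>0$. There are constants $\eta,c,C,N_0>0$, depending only on $\alpha,d,F,\sigma,U,\xi,\mu_0$, with the following property. Suppose that $N\ge N_0$ and*
$$N^\alpha\le k\le\eta/h,\qquad h\ge N^{-1/(d+6)}.\tag{6}$$
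*Then, with probability at least $1-\exp(-N^c)$, simultaneously for all $n\le\exp(N^c)$,*
$$\mathcal W_2(\mu^N_n,\mu_{nh})\le C/k,\tag{7}$$
$$R_n\le1+C\big(e^{-cnh/k}+hk+k^{-1/4}\big).\tag{8}$$

In particular, if $hk\to0$, then $\operatorname{ESS}_n/N\to1$ at times $nh\gg k$ in this range.

On bounded time intervals the individual weights also follow (3).

**Corollary 2.3.** *Let $(\bar X^i,\bar w^i)$ be the independent copies of (3) driven by $(X^i_0,B^i)$. Fix $T>0$. Under (6) and for large $N$, with probability at least $1-\exp(-N^c)$,*
$$\max_{i\le N}\ \max_{nh\le T}\ \big(|X^i_n-\bar X^i_{nh}|+|W^i_n-\bar w^i_{nh}|\big)\le C_Tk^{-1/4}.$$

Over an infinite horizon, rare events eventually spoil the weights, so a bound for all times requires the system to repair itself. Let $L$ be the smallest constant such that
$$\|\log g[m]-\log m^\ast\|_{C^2}\le L\|m-m^\ast\|_{L^1}$$
for every nonzero integrable $m\ge0$. Then $L=0$ for affine $F$, and $L=O(1/\sigma)$ as $\sigma\to\infty$ for any fixed $F$.

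**Theorem 2.4.** *Let Assumptions 1 and 2 hold. There is $L_0>0$, depending only on $d$, $\xi$ and bounds on the spatial derivatives of $\Phi$, such that if $L\le L_0$, the constants of Theorem 2.2 can be chosen so that the following also holds. For every $n\ge0$, the bounds (7) and (8) hold at step $n$ with probability at least $1-\exp(-N^c)$. In particular,*
$$\sup_{n\ge0}\mathbb E\,\mathcal W_2(\mu_n^N,\mu_{nh})\le C/k,\qquad\inf_{n\ge0}\mathbb E\operatorname{ESS}_n\ge cN.$$

**Remark 2.5.** Theorem 2.4 covers every smooth positive sampling target on $\mathbb T$. For strongly nonlinear convex $F$, we prove only the horizon $\exp(N^c)$. The lower bound on $h$ in (6) excludes the continuous-time particle system. Our constants depend on the dimension and on the energy landscape.

### 2.4 Discussion of related propagation of chaos results

Domingo-Enrich et al. (2020) treat moving weighted particles without the entropy term. The closest result for diffusions reweighted through a kernel estimate is that of Le Cavil, Oudjane and Russo (2017). They assume a bounded Lipschitz reaction rate, which excludes the logarithm, and they work on a finite horizon with $N$ exponentially large in $\varepsilon^{-(d+1)}$. Under (6), $N$ is only slightly larger than $\varepsilon^{-d}$.

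Killing and replication schemes for the entropic flow are studied by Lu, Lu and Nolen (2019) and by Lu, Slepčev and Wang (2023). Crucinio and Pathiraja (2025) resample at every step and prove consistency for a fixed step size and a fixed number of steps. Borghi (2026) analyses a resampling scheme whose selection is driven by a prescribed potential.

For the pure Wasserstein flow, which needs neither weights nor kernels, time-uniform results are known for general convex energies (Chen, Ren and Wang, 2025). We know of no earlier result showing that the weights in (5) remain nondegenerate over long times.

## 3 THE ROLE OF THE KERNEL

The term $j=i$ of the density estimate in (5) equals $W^i/k$. It vanishes in the mean-field limit, but it makes a heavy particle overestimate the density around it. Near equilibrium, it lowers the growth rate of particle $i$ by about $W^i/(k\,m^\ast(X^i))$. The average of $1/m^\ast$ under $m^\ast$ is one, which suggests the slow dynamics
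$$\dot\omega^i=\frac1k\,\omega^i\Big(\frac1N\sum_j(\omega^j)^2-\omega^i\Big).\tag{9}$$
This logistic equation does not involve $F$, $\pi$ or the shape of the kernel, and it attracts positive weights of mean one to $\omega\equiv1$. Proposition B.3 proves that the weights do follow it.

Far from equilibrium we use a different argument. By concavity of $x\mapsto x^{1-h}$, fluctuations of the kernel estimate can only remove mass from the unnormalized system. A comparison argument then keeps the density below the target on average in time, so light particles grow wherever they are.

The next result shows that the estimation error is what stabilizes the system. Let $F$ be affine, so that $g[\cdot]=m^\ast$ and (4) has a fixed transition kernel $Q$. Replace the kernel estimate in (5) by the exact density $m^\circ_n(X^i_{n+1})$ of the infinite system, where
$$m_0^\circ=\mu_0Q,\qquad m^\circ_{n+1}\propto\big((m^\circ_n)^{1-h}(m^\ast)^h\big)Q.$$

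**Proposition 3.1.** *Suppose that $m^\ast$ is not constant. For every sufficiently small $h$ and every $N$, the exact-density scheme satisfies $\operatorname{ESS}_n\to1$ in probability as $n\to\infty$.*

## 4 ALGORITHM AND TOTAL ERROR

> **Algorithm: WFR gradient descent without resampling**
>
> **Input:** $N$ independent samples from $\mu_0$ with unit weights; the step $h=N^{-1/(d+6)}$; a bandwidth with $k=\eta/h$.
>
> **Steps:** move all particles by (4), reweight them by (5), and repeat $n$ times.
>
> **Output:** the weighted empirical measure $\mu^N_n$.

Proposition 2.1 and Theorems 2.2 and 2.4, with $\alpha=1/(d+7)$, immediately give the following bound on all four errors.

**Corollary 4.1.** *For all $n\le\exp(N^c)$, and for all $n$ if $L\le L_0$,*
$$\mathbb E\,\mathcal W_2(\mu^N_n,m^\ast)\le C\big(e^{-nh/2}+N^{-1/(d+6)}\big).$$

Thus accuracy $\delta$ is reached with $O(\delta^{-d-6})$ particles and $O(\delta^{-1}\log\delta^{-1})$ steps. Any measure with $N$ atoms has error at least $cN^{-1/d}$, because balls of a comparable radius around its atoms carry at most half of $m^\ast$.

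# Appendix

We write $K=K_\varepsilon$ and $\|\cdot\|$ for the supremum norm. For functions, $O(\cdot)$ refers to this norm. We take $\eta\le1$ and $N$ large. By (6),
$$h\le k^{-1}\le N^{-\alpha},\qquad k/N\le h^{d+5},\qquad\varepsilon\le Ch^{1+5/d},\qquad Nh\ge k^6.$$
In particular, any positive power of $h$ or $1/k$ absorbs powers of $\log N$.

An event holds *with overwhelming probability* (w.o.p.) if, given the past, it fails with probability at most $\exp(-N^c)$, uniformly over the states under consideration. After decreasing $c$, a union bound lets us impose such events for all particles and all pairs of steps in a window of $\exp(N^c)$ steps. We do so without further comment. The symbol $\mathbb E_n$ denotes conditional expectation given the first $n$ steps.

## A WELL-POSEDNESS AND TECHNICAL ESTIMATES

### A.1 The flow

By Assumption 1, $\log g[m]$ is bounded in every $C^j$. On measures with mass bounded above and below, the map $m\mapsto\log g[m]$ is Lipschitz from every negative Sobolev space to every $C^j$.

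*Proof of Proposition 2.1, except for the rate.* Local existence and uniqueness are standard, and (2) preserves mass. The function $f=\log\mu_t$ solves
$$\partial_tf=\Delta f+|\nabla f|^2+\nabla\Phi\cdot\nabla f-f+\Delta\Phi-\Phi+c(t).$$
The maximum principle gives $\frac d{dt}\operatorname{osc}f\le-\operatorname{osc}f+C$. Hence $\mu_t$ stays bounded above and below. By parabolic regularity, it is global and all its spatial derivatives are bounded uniformly in $t$. By Itô's formula, the measure $\varphi\mapsto\mathbb E[\bar w_t\varphi(\bar X_t)]$ solves the linear equation obtained by freezing the coefficients of (2), so it equals $\mu_t$.

The energy decreases at rate $\sigma\int(|\nabla a|^2+a^2)\,d\mu_t$. Along some sequence of times, $\mu_t$ therefore converges in $C^\infty$ to a density $m^\ast$ with $m^\ast=g[m^\ast]$. Convexity of $F$ gives $V^\sigma(m)-V^\sigma(m^\ast)\ge\sigma\operatorname{KL}(m|m^\ast)$. So $m^\ast$ is the unique minimizer, and $\mu_t\to m^\ast$ in $L^1$, hence in $C^\infty$. The rate is proved after Lemma B.2. ∎

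Let $\rho_t:=z(t)\mu_t$, where $(\log z)'=-\log z-\operatorname{KL}(\mu_t|g[\mu_t])$ and $z(0)=1$. Then $z$ is bounded above and below, $z(t)\to1$, and
$$\partial_t\rho_t=\Delta\rho_t-\nabla\cdot(\rho_t\nabla\log g[\rho_t])-\rho_t\log(\rho_t/g[\rho_t]).$$

Let $\Pi$ denote centring in $L^2(m^\ast)$, and let $\Gamma$ be the integral operator on that space with kernel $\sigma^{-1}\frac{\delta^2F}{\delta m^2}(m^\ast,\cdot,\cdot)$. The operator $\mathcal G:=\Pi\Gamma\Pi$ has a smooth kernel. It represents the Hessian of $F/\sigma$, so it is self-adjoint and nonnegative. If $m$ and $\rho$ are within a small $\delta$ of $m^\ast$ in supremum norm and $v=(m-\rho)/m^\ast$, Taylor's formula gives
$$\log g[m]-\log g[\rho]=-\mathcal Gv+O(\delta\|v\|)\quad\text{in every }C^j.\tag{10}$$
We set $\mathcal H:=I+\mathcal G$ and $\mathcal L:=\Delta+\nabla\log m^\ast\cdot\nabla$.

### A.2 Euler kernels

Let $Q[\rho](x,\cdot)$ be the density on $\mathbb T$ of $x+hb(x)+\sqrt{2h}Z$, where $b=\nabla\log g[\rho]$ and $Z$ is standard Gaussian. We call it an *Euler kernel* with drift $b$. Write $Qf=\int Q(\cdot,y)f(y)dy$ and $fQ=\int f(x)Q(x,\cdot)dx$.

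Put $r:=(d+1)/2$ and $\kappa:=\int K^2/K(0)$. Note that $K\le K(0)$ and $c\le\kappa\le1$.

**Lemma A.1.** *The following hold uniformly over Euler kernels.*

1. *$Qf=f+h(\Delta f+b\cdot\nabla f)+O(h^2\|f\|_{C^4})$ and $fQ=f+h(\Delta f-\nabla\cdot(bf))+O(h^2\|f\|_{C^4})$. In particular, $\|fQ\|\le(1+Ch)\|f\|$ for all bounded $f$.*
2. *$Q\le Ch^{-d/2}$ and $\|Q(\cdot,y)\|_{H^r}\le Ch^{-d/2-1/4}$.*
3. *For $J=K$ and for $J=K^2/\int K^2$, we have $|J*Q(x,\cdot)-Q(x,\cdot)|\le h^{1+1/d}Q(x,\cdot)+N^{-9}$.*
4. *A product of $j$ Euler kernels with $1/10\le jh\le3$ takes values in $[c,C]$.*
5. *There is $\delta_0>0$ such that, if all drifts are within $\delta_0$ of $\nabla\log m^\ast$ in $C^1$ and $\int f=0$, then $\|fQ_1\cdots Q_j\|\le Ce^{-cjh}\|f\|$.*

*Proof.* The kernel is the diffeomorphism $x\mapsto x+hb(x)$ followed by Gaussian convolution. Taylor expansion gives (1). Gaussian scaling and interpolation give (2).

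For (3), the mass of $J$ outside $\{|z|\le h^{1+1/d}\}$ is smaller than any power of $1/N$. So is the contribution of those Gaussian terms of the periodization whose centres are farther than $\sqrt h\log N$ from the evaluation point. For each remaining term, averaging over the shifts $\pm z$ multiplies it by $1+O(|z|^2h^{-1}\log^2N)$. Since $J$ is even, (3) follows.

Theorem 2.1 of Lemaire and Menozzi (2010) gives two-sided Gaussian bounds, uniform in the step size on a bounded horizon, for Euler schemes with bounded time-dependent drift and constant nondegenerate diffusion. Periodizing gives (4).

For (5), let $\mathbf Q$ be a product of $\lceil1/h\rceil$ kernels. Then $\mathbf Q(x,y)\ge cm^\ast(y)$ by (4), and $m^\ast\mathbf Q\le(1+C\delta_0+Ch)m^\ast$ by (1). Since $\int f=0$, we may subtract $cm^\ast(y)$ from the kernel. This gives $\|f\mathbf Q/m^\ast\|\le(1-c+C\delta_0+Ch)\|f/m^\ast\|$, which we iterate. ∎

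Part (1) also gives the consistency estimate
$$\rho_{t+h}=\big(\rho_t^{1-h}g[\rho_t]^h\big)Q[\rho_t]+O(h^2),\quad\text{uniformly in }t.\tag{11}$$

### A.3 Unnormalized weights

Let $g_n:=g[\mu_n^N]$ and $Q_n:=Q[\mu^N_n]$. Set $w^i_0=1$ and
$$w^i_{n+1}=w^i_n\Big(\frac{g_n}{S_n}\Big)^h(X^i_{n+1}),\qquad S_n(y):=\sum_jp^j_nK(y-X^j_{n+1}),\qquad p^j_n:=\frac{w^j_n}N.$$
By homogeneity, $W^i_n=w^i_n/z_n$, where $z_n:=\sum_ip_n^i$. The self-interaction of particle $i$ is $u^i_n:=p^i_nK(0)=w^i_n/k$. Define
$$\gamma_n:=\sum_ip^i_n\delta_{X^i_n},\qquad m_n:=\gamma_nQ_n,\qquad s_n:=\sum_ip^i_nu^i_nQ_n(X^i_n,\cdot),\qquad\Theta_n:=\int s_n=\frac1{kN}\sum_i(w^i_n)^2.$$
Thus $m_n$ is the predicted density after the next move, and $s_n$ is the local second moment of the weights. By Lemma A.1(1), $\log g_n=\log g[m_n]+O(h)$ in every $C^j$.

If particle $i$ lands at $y$, it sees the estimate
$$S^i_n(y):=u_n^i+\sum_{j\ne i}p_n^jK(y-X^j_{n+1}).$$
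The new positions are conditionally independent, so $\mathbb E_n\gamma_{n+1}$ has density
$$\tilde m_n=g_n^h\sum_ip^i_nQ_n(X^i_n,\cdot)\,\mathbb E_n[(S^i_n)^{-h}].\tag{12}$$

**Lemma A.2.** *Let $\bar g:=\sup_m\|g[m]\|\ge1$. Surely, for all $i,n,j$,*
$$u_n^i\le\bar g,\qquad\frac{u^i_{n+j}}{\bar g}\le\Big(\frac{u^i_n}{\bar g}\Big)^{(1-h)^j},\qquad z_n\le C,\qquad\log\frac{w^i_{n+1}}{w^i_n}\ge-Ch\log N.$$

*Proof.* Since $S_n(X^i_{n+1})\ge u^i_n$, we have $u^i_{n+1}\le(u^i_n)^{1-h}\bar g^h$. This gives the first two claims.

Next we use a covering bound familiar from nonparametric regression (Devroye and Wagner, 1980). For every finite positive measure $\gamma$ and every $y$,
$$\int\frac{K(x-y)}{K*\gamma(x)}\,\gamma(dx)\le C.\tag{13}$$
Indeed, partition $\mathbb T$ into cubes $A$ whose side is a small multiple of $\varepsilon$. On $A$ we have $K*\gamma\ge c\varepsilon^{-d}\gamma(A)$. The integral is therefore at most $C\varepsilon^d\sum_A\sup_AK(\cdot-y)\le C$.

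Integrating (13) in $y$ gives $\sum_ip^i_n/S_n(X^i_{n+1})\le C$. Hölder's inequality then yields $z_{n+1}\le z_n^{1-h}(C\bar g)^h$, so $z_n\le C$. The last claim follows from $S_n\le z_nK(0)\le CN$. ∎

Call particle $i$ *negligible* at step $n$ if $w^i_n<N^{-9}$. For such a particle, $w^i_n(u^i_n)^{-h}\le2N^{-9}$. For all others, $N^{-10}\le S^i_n\le CN$, and hence $(S^i_n)^{-h}=1+O(h\log N)$.

**Lemma A.3.** *From any state, w.o.p.,*
$$\|\gamma_{n+1}-\tilde m_n\|_{H^{-r}}\le h^{d/2+9/4},\qquad m_{n+1}=\tilde m_nQ_{n+1}+O(h^2).\tag{14}$$
*The same bounds hold with $(\gamma_0,m_0,\mu_0,Q_0)$ in place of $(\gamma_{n+1},m_{n+1},\tilde m_n,Q_{n+1})$. If $\beta^i\in[0,Ck/N]$ are known at step $n$ and $\sum_i\beta^i\le C$, then w.o.p.*
$$\sum_i\beta^iQ_{n+1}(X^i_{n+1},\cdot)=\Big(\sum_i\beta^iQ_n(X^i_n,\cdot)\Big)Q_{n+1}+O(h^2).\tag{15}$$

*Proof.* Delete the atoms of negligible particles from $\gamma_{n+1}$, while keeping these particles in $S_n$. This changes the measure by $O(N^{-9})$.

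Let $S^{-j}$ be $S_n$ without its $j$-th term. Removing particle $j$ deletes an atom of mass at most $2p_n^j$. It changes the mass of any other remaining atom $i$ by at most
$$2h\,p^i_np^j_n\,K(X^i_{n+1}-X^j_{n+1})/S^{-j}(X^i_{n+1}).$$
By (13), these changes sum to at most $Chp^j_n$. Thus moving $X^j_{n+1}$ changes the measure by at most $Cp^j_n$ in total variation, and hence in $H^{-r}$, since $r>d/2$.

Now $\sum_j(p_n^j)^2\le Ck/N\le Ch^{d+5}$. The Efron–Stein inequality, applied coordinatewise in $H^{-r}$, bounds the expected norm of the fluctuation by $Ch^{(d+5)/2}$. McDiarmid's inequality gives the first bound in (14), with failure probability $\exp(-ch^{-1/2})$. The second follows from Lemma A.1(2), which is uniform in the kernel. The remaining claims concern sums of independent atoms and follow in the same way. ∎

## B PROPAGATION OF CHAOS AND RELAXATION OF THE WEIGHTS

### B.1 One step from a regular state

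Fix a constant $M$. Call step $n$ *regular* if
$$M^{-1}\le m_n\le M,\qquad\min_iw^i_n\ge N^{-1},\qquad\|s_n\|\le k^{-1/8}.$$
Put $\Lambda^i_n:=\mathbb E_n\log(S^i_n/m_n)$ and $e_n:=\sum_ip^i_nQ_n(X^i_n,\cdot)\Lambda_n^i$.

**Lemma B.1.** *At regular steps the following hold, with constants depending on $M$.*

1. *$\Lambda^i_n=\log(1+u^i_n/m_n)+O(\|s_n\|+h)$, and so $\|e_n\|\le C(\|s_n\|+h)$.*
2. *If $\max_ju^j_n\le\vartheta$ with $k^{-1}\le\vartheta\le k^{-1/8}$, then*
$$\Lambda_n^i=\frac{u^i_n}{m_n}-\frac{\kappa s_n}{2m_n^2}+O(\vartheta^{3/2}+h),$$
*and w.o.p. $|S_n-m_n|(X^i_{n+1})\le\vartheta^{1/4}$.*
3. *$\tilde m_n=m_n+O(h)$. W.o.p., $\log g_{n+1}=\log g[m_n]+O(h)$ in $C^2$, and*
$$m_{n+1}=\big(m_n^{1-h}g[m_n]^h-he_n\big)Q_{n+1}+O(h^2).\tag{16}$$
4. *W.o.p., if steps $l,\dots,n-1$ are regular, then*
$$\log\frac{w^i_n}{w^i_l}=-h\sum_{j=l}^{n-1}Q_j\Big(\log\frac{m_j}{g_j}+\Lambda^i_j\Big)(X^i_j)+O\Big(h^{1/4}+h^{3/2}\sum_{j=l}^{n-1}\nu^i_j\Big),$$
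*where $\nu^i_j:=\|s_j\|+\|m_j-g_j\|+u^i_j+h$.*

*Proof.* Fix $y$. The variable $S^i_n(y)-u^i_n$ is a sum of independent terms, the $j$-th lying in $[0,u^j_n]$. By Lemma A.1(2,3) and $p^j_n\le Ch^{d+5}$, its mean is $m_n(y)+O(h)$. Both its variance and the sum $\Sigma$ of the second moments of its terms equal $\kappa s_n(y)+O(h)$.

A sum of independent nonnegative variables falls $x$ below its mean with probability at most $\exp(-x^2/2\Sigma)$. Thus $S^i_n(y)\ge1/(2M)$ outside an event of probability $\exp(-ck^{1/8})$. Since $N^{-2}\le S^i_n\le CN$ always, this event is negligible in all expectations below.

Expanding the logarithm around $u^i_n+m_n(y)$ to first order gives (1). It also gives $\mathbb E_n\log^2(S^i_n/g_n)\le C\nu^i_n$. Under the hypothesis of (2), the third absolute central moment is $O(\vartheta^{3/2})$, and expansion to second order gives the stated formula. Bernstein's inequality, conditionally on $X^i_{n+1}$, completes (2).

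For (3), we have $\mathbb E_n(S^i_n)^{-h}=m_n^{-h}(1-h\Lambda^i_n)+O(h^2)$. By (12),
$$\tilde m_n=m_n^{1-h}g[m_n]^h-he_n+O(h^2).$$
Now apply (14) and the Lipschitz property of $g[\cdot]$.

In (4), the first sum is the compensator of $\log w^i$. The remaining martingale $\mathcal M$, restricted to regular steps, has increments $O(h\log N)$ with conditional variances $O(h^2\nu^i_j)$. Hence $\exp(\pm h^{-1/2}\mathcal M-h^{-1}\langle\mathcal M\rangle)$ is a supermartingale. Markov's inequality at level $\exp(h^{-1/4})$ gives the claim. ∎

### B.2 Stability near the minimizer

For an Euler kernel $Q$, define
$$Pv:=\frac{(m^\ast v)Q}{m^\ast},\qquad\mathcal A_Qv:=(1-h)P\mathcal Hv-\mathcal Gv.$$

**Lemma B.2.** *For small $\delta_0$, there is a norm $\|\cdot\|_\ast$, independent of $h$ and equivalent to $\|\cdot\|$, such that the following hold.*

1. *If the drift of $Q$ is within $\delta_0$ of $\nabla\log m^\ast$ in $C^1$, then $\|\mathcal A_Qv\|_\ast\le(1-2h/3)\|v\|_\ast$.*
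2. *Suppose that $\|m-m^\ast\|+\|\rho-m^\ast\|_{C^4}\le\delta\le\delta_0$, and that the drift of $Q$ is $\nabla\log g[m]+O(h)$ in $C^1$. Then, with $v=(m-\rho)/m^\ast$,*
$$\big(m^{1-h}g[m]^h\big)Q-\big(\rho^{1-h}g[\rho]^h\big)Q[\rho]=m^\ast\mathcal A_Qv+O(h\delta\|v\|+h^2).$$

*Proof.* (1) We work in $L^2(m^\ast)$. The operator $P$ is positive, preserves integrals against $m^\ast$, and satisfies $P1\le1+h/4$. Hence $\|Pf\|_2^2\le(1+h/4)\|f\|_2^2$.

Let $E(v):=\langle v,\mathcal Hv\rangle$, $f:=\mathcal Hv$, and $\chi:=\mathcal A_Qv-v=(1-h)Pf-f$. Then
$$E(\mathcal A_Qv)-E(v)=(1-h)^2\|Pf\|_2^2-\|f\|_2^2+\langle\chi,\mathcal G\chi\rangle.$$
For smooth $\varphi$, we have $\langle\chi,\varphi\rangle=\langle f,(1-h)Q\varphi-\varphi\rangle=O(h\|f\|_2\|\varphi\|_{C^4})$. Applying this in both variables of the kernel of $\mathcal G$ gives $\langle\chi,\mathcal G\chi\rangle=O(h^2\|f\|_2^2)$. Since $\mathcal G\ge0$, we have $\|f\|_2^2\ge E(v)\ge\|v\|_2^2$. Therefore $E(\mathcal A_Qv)\le(1-3h/2)E(v)$.

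Moreover, $\mathcal A_Qv=(1-h)Pv+((1-h)P-I)\mathcal Gv$, so
$$\|\mathcal A_Qv\|\le(1-3h/4)\|v\|+C_1h\sqrt{E(v)}.$$
The norm $\|v\|_\ast:=\|v\|+12C_1\sqrt{E(v)}$ then satisfies (1).

(2) The following identities hold up to $O(h\delta\|v\|+h^2)$, by (10) and Lemma A.1(1). The two reweighted densities differ by $m^\ast(v-h\mathcal Hv)$. Applying $Q-Q[\rho]$ to the smooth function $\rho^{1-h}g[\rho]^h$ gives $hm^\ast\mathcal L\mathcal Gv$, which equals $m^\ast(P-I)\mathcal Gv$. Finally, $P(v-h\mathcal Hv)+(P-I)\mathcal Gv=\mathcal A_Qv$. ∎

Apply the lemma with $m=\rho_t$ and $\rho=m^\ast$, for large $t$. Using (11) and letting $h\to0$ gives $\|\rho_t-m^\ast\|\le Ce^{-t/2}$. This completes the proof of Proposition 2.1.

### B.3 The logistic law

For a small constant $\delta_1$, let $\mathcal B$ be the set of states with
$$\|m_n-m^\ast\|\le\delta_1,\qquad R_n\le k^{5/6}.$$
The constants in the next two results do not depend on $\delta_1$ or $\eta$, provided both are small.

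**Proposition B.3.** *Suppose that the state at step $l$ lies in $\mathcal B$. Put $\delta:=\|m_l-m^\ast\|$ and $\vartheta:=\max_iu^i_l$. Let $\omega$ solve (9) with $\omega(0)=W_l$. Then w.o.p., whenever $0\le t:=(n-l)h\le\vartheta^{-1}+h$,*
$$\|m_n-m^\ast\|\le C(\delta e^{-t/2}+\vartheta),\qquad\max_i\Big|\log\frac{w^i_n}{\omega^i(t)}\Big|\le C\mathcal E,$$
*where $\mathcal E:=\delta+hk+\vartheta^{1/4}$.*

*Proof.* We have $|z_l-1|\le\delta$ and $1/(2k)\le\vartheta\le2k^{-1/6}$. Equation (9) preserves the unit mean and the order of the weights. Along it, the largest weight does not increase and the smallest does not decrease.

Stop at the first step where some $|\log(w^i_n/\omega^i(t))|$ exceeds $1/2$, or where $\|m_n-m^\ast\|$ exceeds a small fixed constant. Before then, all steps are regular and $u_n^i\le4\vartheta$. The bounds we obtain at step $n$ use only earlier steps. They therefore also hold at the stopping step, and they exclude stopping when $\delta_1$ and $\eta$ are small.

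Choose $c$ smaller than both $1/2$ and the rate in Lemma A.1(5), and set
$$\zeta_n:=(\delta+\vartheta)e^{-ct}+\vartheta^{5/4}+h.$$
Over the horizon considered, $h\sum_n\zeta_n\le C\mathcal E$.

*Step 1: first bounds.* Let $v_n:=m_n/m^\ast-1$. By (16) and Lemma B.2 with $\rho=m^\ast$,
$$v_{n+1}=\mathcal A_{Q_{n+1}}v_n-h\frac{e_nQ_{n+1}}{m^\ast}+O(h\|v_n\|^2+h^2).\tag{17}$$
Hence $\|v_{n+1}\|_\ast\le(1-h/2)\|v_n\|_\ast+Ch\vartheta$, which proves the first claim.

By Lemma B.1(2), $\log(w^i_{n+1}/w^i_n)=O(h\|v_n\|+h\vartheta^{1/4})$. Therefore $u^i_n$ and $\Theta_n$ change by $O(h\zeta_n)$ in one step.

*Step 2: the second moment equilibrates.* The last bound and (15) give $s_{n+1}=s_nQ_{n+1}+O(h\zeta_n)$. Thus
$$s_{n+1}-\Theta_{n+1}m^\ast=(s_n-\Theta_nm^\ast)Q_{n+1}+O(h\zeta_n).$$
All three terms have integral zero, so Lemma A.1(5) yields $s_n=\Theta_nm^\ast+O(\zeta_n)$. By Lemma B.1(2),
$$\Lambda^i_n=\frac{u^i_n-\kappa\Theta_n/2}{m^\ast}+O(\zeta_n),\qquad e_n=(1-\kappa/2)\Theta_n+O(\zeta_n).$$

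*Step 3: the response of the density.* Let $\psi$ be the smooth solution of $(\mathcal L-1)\psi=(1-\kappa/2)/m^\ast$, and put $\bar v:=\mathcal H^{-1}\psi$. Then
$$\mathcal A_{Q_{n+1}}\bar v-\bar v=(1-h)P\psi-\psi=h\,\frac{1-\kappa/2}{m^\ast}+O(h\|v_n\|+h^2).$$
Combining this with (17) and Step 2 gives
$$v_{n+1}-\Theta_{n+1}\bar v=\mathcal A_{Q_{n+1}}(v_n-\Theta_n\bar v)+O(h\zeta_n).$$
By Lemma B.2(1), $v_n=\Theta_n\bar v+O(\zeta_n)$. By (10),
$$\log(m_n/g_n)=\mathcal Hv_n+O(\zeta_n)=\Theta_n\psi+O(\zeta_n).$$

*Step 4: averaging along a trajectory.* Put $\phi:=\psi-\kappa/(2m^\ast)$. Lemma B.1(4) now gives
$$\log\frac{w^i_n}{w^i_l}=-h\sum_{j=l}^{n-1}\Big(\Theta_j\phi(X^i_j)+\frac{u^i_j}{m^\ast(X^i_j)}\Big)+O(\mathcal E).$$
Integrating the equation for $\psi$ against $m^\ast$ gives $\int\psi\,dm^\ast=-(1-\kappa/2)$. So the $m^\ast$-means of $\phi$ and $1/m^\ast$ are $-1$ and $1$.

We replace these functions by their means, using the classical Poisson-equation method. Let $(\tau_j,f)$ be either $(\Theta_j,\phi)$ or $(u^i_j,1/m^\ast)$, and solve $\mathcal L\chi=f-\int f\,dm^\ast$. By Lemma A.1(1),
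$$h\sum_j\tau_j\mathcal L\chi(X^i_j)=\sum_j\tau_j\big(\chi(X^i_{j+1})-\chi(X^i_j)\big)-\sum_j\tau_j\big(\chi(X^i_{j+1})-Q_j\chi(X^i_j)\big)+O(\mathcal E).$$
Summation by parts and Step 1 bound the first sum on the right by $C\mathcal E$. The second is a martingale whose increments are Lipschitz functions of Gaussians. Its total sub-Gaussian variance parameter is $O(\vartheta)$, so w.o.p. it is at most $\vartheta^{1/4}$ in absolute value. Consequently,
$$\log\frac{w^i_n}{w^i_l}=h\sum_{j=l}^{n-1}(\Theta_j-u^i_j)+O(\mathcal E).$$

This is a perturbed Euler scheme for (9) in logarithmic coordinates. In the region considered, the vector field is $C\vartheta$-Lipschitz in the maximum norm. The horizon is $O(1/\vartheta)$ and the initial discrepancy is $|\log z_l|\le C\delta$. Grönwall's lemma completes the proof. ∎

**Corollary B.4.** *If the state at step $l$ lies in $\mathcal B$, then w.o.p., for $0\le n-l\le\exp(N^c)$ and $t=(n-l)h$,*
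$$R_n\le1+C\big(R_le^{-ct/k}+hk+k^{-1/4}\big),\qquad\|m_n-m^\ast\|\le C\big(\delta_1e^{-t/2}+R_n/k\big).$$

*Proof.* Along (9), let $R=\omega^{\max}/\omega^{\min}$ and $x=\omega^{\max}/k$. Then
$$(R-1)'=-x(R-1),\qquad x'\ge-x^2,\qquad x(0)\ge2\vartheta/3.$$
By time $1/\vartheta$, the quantity $R-1$ has therefore been multiplied by at most $3/5$, while $x$ remains comparable to $\vartheta$.

Apply Proposition B.3 over successive epochs of $\lceil1/(\vartheta h)\rceil$ steps, updating $\vartheta$ each time. Each epoch lasts at most $3k$ time units. If $R$ and $R^+$ are the ratios at its two ends, then
$$R^+-1\le\tfrac23(R-1)+C\mathcal E.$$
At its end we also have $\|m_n-m^\ast\|\le C\vartheta$, so the state is again in $\mathcal B$.

In every epoch after the first, $\delta\le C\vartheta\le CR/k$. Hence $\mathcal E\le C(hk+k^{-1/4}R)$, and
$$R^+-1\le\tfrac34(R-1)+C(hk+k^{-1/4}).$$
Iterating this, and using Proposition B.3 within each epoch, gives both claims. ∎

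### B.4 Proofs of Theorem 2.2 and Corollary 2.3

*Proof of Theorem 2.2.* Choose $T$ so that $\|\rho_t-m^\ast\|_{C^4}\le\delta_1/2$ for all $t\ge T$. Put $x_n:=\|m_n-\rho_{nh}\|$. By Lemma A.3, $x_0=O(h)$ w.o.p.

We first argue by induction for $nh\le T+1$, as long as $x_n\le k^{-1/2}$. Then $m_n$ is bounded above and below. Lemma B.1(2) shows inductively that $|\log(w^i_{n+1}/w^i_n)|\le Ch$. So the weights are bounded above and below, the steps are regular, and $\|s_n\|\le C/k$.

Subtract (11) from (16). The difference of the two kernels acts on the smooth function $\rho_{nh}^{1-h}g[\rho_{nh}]^h$, so Lemma A.1(1) gives
$$x_{n+1}\le(1+Ch)x_n+Ch/k.$$
Thus $x_n\le C/k$, which closes the induction.

At step $\lceil T/h\rceil$, the state lies in $\mathcal B$ and has a bounded weight ratio. Corollary B.4 proves (8). It also shows that all later steps up to $\exp(N^c)$ are regular, with $\|s_n\|\le C/k$ and $\|m_n-m^\ast\|\le C\delta_1$.

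For these steps, set $v_n=(m_n-\rho_{nh})/m^\ast$. If $\delta_1$ is small, then (11), (16) and Lemma B.2 give
$$\|v_{n+1}\|_\ast\le(1-h/2)\|v_n\|_\ast+Ch/k.$$
Hence $x_n\le C/k$ throughout.

It remains to pass to $\mathcal W_2$. Let $J$ be a smooth mollifier at scale $h$. Convolution with $J$ maps $H^{-r}$ to $L^2$ with norm $O(h^{-r})$. Since $\tilde m_n=\rho_{(n+1)h}+O(1/k)$, estimate (14) gives, after normalization,
$$\|J*\mu^N_{n+1}-\mu_{(n+1)h}\|_{L^2}\le C/k.$$
Mollification costs $O(h)$ in $\mathcal W_2$. For probability densities $f$ and $\mu$, one has
$$\mathcal W_2(f,\mu)\le2(\inf\mu)^{-1/2}\|f-\mu\|_{\dot H^{-1}}$$
(Peyre, 2018), as is seen from the Benamou–Brenier formula along $(1-s^2)f+s^2\mu$. This proves (7) at step $n+1$. The case $n=0$ follows from Lemma A.3 in the same way. ∎

*Proof of Corollary 2.3.* The drifts of (3) and (4) differ by $O(1/k)$. W.o.p., each Brownian motion oscillates by at most $h^{1/4}$ during each step. Grönwall's lemma gives the bound on positions.

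By Lemma B.1(2),
$$\log\frac{w^i_{n+1}}{w^i_n}=-h\log\frac{\rho_{nh}}{g[\rho_{nh}]}(X^i_{n+1})+O(hk^{-1/4}).$$
On the other hand, $\frac d{dt}\log(z(t)\bar w^i_t)=-\log(\rho_t/g[\rho_t])(\bar X^i_t)$. Summing over the steps and using $z_n=z(nh)+O(1/k)$ gives the bound on weights. ∎

## C UNIFORMITY IN TIME

In Lemmas C.1 and C.2, the constants $c$ and $C$ depend only on the data allowed for $L_0$ in Theorem 2.4 (and on $M$, where it appears). Constants hidden in $O(\cdot)$ may depend on all the data. We choose $L_0\le1$ first and $\eta$ afterwards.

### C.1 A one-sided estimate valid in every state

Define
$$D_n(y):=\mathbb E_n\big(\sqrt{S_n(y)}-\sqrt{g_n(y)}\big)^2,\qquad\bar D_n:=\int D_n,\qquad\bar m_n:=K*m_n=\mathbb E_nS_n.$$

**Lemma C.1.** *In every state,*
$$\tilde m_n\le(1-h)m_n+hg_n-hD_n+O\big(h^2(1+\|m_n\|)\big).\tag{18}$$
*If $\|m_n\|\le M$, then also*
$$\bar D_n\ge c\big(\Theta_n+k^{-1}+\|\bar m_n-g_n\|_{L^2}^2\big),\qquad\int\tilde m_n\ge z_n+h(1-z_n)-Ch\bar D_n.\tag{19}$$

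*Proof.* We drop the index $n$ and write $Q^i:=Q_n(X^i_n,\cdot)$ and $Y^i:=X^i_{n+1}$. The variable $S^i(y)$ is independent of $Y^i$. Also $S^i(y)\ge S(y)$, because $K\le K(0)$. Therefore
$$\sum_ip^i(K*Q^i)(y)\,\mathbb E\,S^i(y)^{-h}=\mathbb E\sum_ip^iK(y-Y^i)S^i(y)^{-h}\le\mathbb E\,S(y)^{1-h}.$$

Replace $K*Q^i$ by $Q^i$ using Lemma A.1(3). Negligible particles contribute $O(h^2)$, and for the others $(S^i)^{-h}=1+O(h\log N)$. By (12),
$$\tilde m\le g^h\,\mathbb ES^{1-h}+(1-h)(m-\bar m)+O\big(h^2(1+\|m\|)\big).$$
Now use the refined Young inequality of Kittaneh and Manasrah (2010):
$$S^{1-h}g^h\le(1-2h)S+2h\sqrt{Sg}=(1-h)S+hg-h(\sqrt S-\sqrt g)^2.$$
This proves (18).

Suppose that $\|m\|\le M$. The summands of $S(y)$ lie in $[0,\bar g]$, so its third central moment is at most $\bar g\operatorname{Var}S(y)$. Consequently, $\mathbb E[(S-g)^2(S+g)]\le C\,\mathbb E(S-g)^2$. By Cauchy–Schwarz,
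$$2D\ge\mathbb E\frac{(S-g)^2}{S+g}\ge c\,\mathbb E(S-g)^2=c\operatorname{Var}S+c(\bar m-g)^2.$$
Moreover,
$$\int\operatorname{Var}S\ge\sum_j(p^j)^2\big(\kappa K(0)-Ch^{-d/2}\big)\ge c\Theta.$$
Since $\Theta\ge z^2/k$ and $\|\bar m-g\|^2_{L^2}\ge(z-1)^2$, the first part of (19) follows.

For the second part, note that in every state
$$\mathbb E\,\frac Sg(Y^i)\le\int Q^i\,\frac{\bar m+u^i}g.\tag{20}$$
Using $x^{-h}\ge1-h(x-1)$, we obtain
$$\int\tilde m\ge z-h\Big(\int\frac{m\bar m}g+C\Theta-z\Big).$$
Finally, $\int m\bar m/g\le\int(\bar m-g)^2/g+2z-1+Ch$, and $h\le1/k\le C\bar D$. ∎

### C.2 Light particles grow

For a sequence $(x_j)$ and steps $l\le n$, write $[x]:=h\sum_{j=l}^{n-1}x_j$.

**Lemma C.2.** *Let $L$ and $\eta$ be small. Start from any state at step $l_0$, and put $l_1:=l_0+\lceil h^{-1}\log^2N\rceil$. W.o.p., for all $i$ and all $l_1\le l\le n\le l_0+N$, we have $\|m_n\|\le C$ and*
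$$\log(w^i_n/w^i_l)\ge c[\bar D]-C[u^i]-C.\tag{21}$$

*Proof.* Let $\lambda_n:=\|m_n-m^\ast\|_{L^1}\le C$. Then $\|\log g_n-\log m^\ast\|_{C^2}\le L\lambda_n+O(h)$. By (14), (18) and Lemma A.1(1),
$$m_{n+1}-m^\ast\le\big((1-h)(m_n-m^\ast)-hD_n\big)Q_{n+1}+ChL(\lambda_n+\lambda_{n+1})+O\big(h^2(1+\|m_n\|)\big).\tag{22}$$
For small $L$, we have $(1-h)m^\ast Q_{n+1}\le(1-3h/4)m^\ast$. Hence $A_n:=\|(m_n/m^\ast-1)_+\|$ satisfies
$$A_{n+1}\le(1-h/2)A_n+ChL(\lambda_n+\lambda_{n+1})+O(h^2).\tag{23}$$

Put $j_0:=\lceil1/h\rceil$. Since $A_{l_0}\le Ch^{-d/2}$, it follows that $\|m_n\|\le C$ for $n\ge l_1-2j_0$. From then on (19) applies, and $h\le C\eta\bar D_n$. The sequences $A$, $\lambda$, $z$ and $\bar D$ are bounded, so shifting a summation range by at most $2j_0$ steps changes their brackets by at most $C$.

Summing (23), and summing the mass inequality in (19) with the help of (14), gives
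$$[A]\le C+CL[\lambda]+O(\eta)[\bar D],\qquad[1-z]\le C+C[\bar D].$$
Also $\lambda_n=2\int(m_n-m^\ast)_++1-z_n\le2A_n+1-z_n$. For small $L$ and $\eta$, we conclude that $[\lambda]\le C+C[\bar D]$.

Next iterate (22) over $2j_0$ steps. Keep the negative terms from the first $j_0$ of them, and apply Lemma A.1(4):
$$\max\frac{m_n}{m^\ast}-1\le A_{n-2j_0}+CLh\sum_{j=n-2j_0}^n\lambda_j+O(h)-ch\sum_{j=n-2j_0}^{n-j_0-1}\bar D_j.$$
The quantity $q_n:=\max(\bar m_n/g_n)-1$ exceeds the left side by at most $CL\lambda_n+O(h)$. Summation therefore gives
$$[q]\le C+\big(CL+O(\eta)-c\big)[\bar D]\le C-\tfrac c2[\bar D].$$

By (20), $\mathbb E_j(w^i_j/w^i_{j+1})^{1/h}\le\exp(q_j+Cu^i_j)$. Hence
$$(w^i_l/w^i_n)^{1/h}\exp\big(-h^{-1}[q+Cu^i]\big)$$
is a supermartingale in $n$ starting at one. It exceeds $e^{1/h}$ with probability at most $e^{-1/h}$, which proves (21). ∎

### C.3 Return to equilibrium

Let $I_n:=\max_i\big(\log(1/w^i_n)\big)_+$.

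**Lemma C.3.** *Let $L$ and $\eta$ be small. From any state at step $l_0$, w.o.p.:*

1. *$I_{l_0+N}\le\max(k/2,\ I_{l_0}-1)$;*
2. *if $I_{l_0}\le k$, the system visits $\mathcal B$ between steps $l_0$ and $l_0+N$.*

*Proof.* We have $\bar D_j\ge c/k$ and $u^i_j=w^i_j/k$. So the summand in (21) is at least $c/k$ whenever $w^i_j$ is below a small constant. Apply (21) from the last step in $[l_1,n]$ at which $w^i$ exceeds this constant, or from $l_1$ if there is none. By Lemma A.2, $I_{l_1}\le I_{l_0}+C\log^3N$. Thus
$$I_n\le C+\big(I_{l_0}+C\log^3N-c(n-l_1)h/k\big)_+.$$
Since $Nh\ge k^6$, this proves (1). If $I_{l_0}\le k$, it also shows that after time $Ck^2$, all weights stay above a constant $c_1>0$ until step $l_0+N$. We prove (2) within this period.

*Step 1: an interval with small second moment.* Average (21) over $i$ on an interval of duration $k$. By Jensen's inequality, $\frac1N\sum_i\log w^i_n\le\log z_n\le C$. Hence $[\bar D]\le C$. By (19), there is a subinterval $\mathcal I$ of duration $k^{1/4}$, up to rounding, on which $[\Theta]\le Ck^{-3/4}$.

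*Step 2: regularity.* Take $n\in\mathcal I$ at least one time unit after its start. There is a step $l$ with $1/8\le(n-l)h\le1/4$ and $\Theta_l\le Ck^{-3/4}$. Lemma A.2 gives $u^i_n\le C(u^i_l)^{3/4}$. Therefore
$$p^i_nu^i_n\le\beta^i:=Cp^i_l\sqrt{u^i_l},\qquad\sum_i\beta^i\le C\sqrt{z_l\Theta_l}\le Ck^{-3/8}.$$
Iterate (15) from $l$ to $n$, which we may do simultaneously for all $l$, and apply Lemma A.1(4). This gives $\|s_n\|\le Ck^{-3/8}$. The same argument with $\beta^i=c_1/N\le p^i_n$ gives $m_n\ge c$. Thus step $n$ is regular.

*Step 3: the density relaxes.* Put $x_n:=\|\log(m_n/m^\ast)\|$. The upper bound on $m_n$ from Lemma C.2 gives $\lambda_n\le Cx_n$. By Lemma B.1(3) and positivity of $Q_{n+1}$,
$$x_{n+1}\le(1-h+CLh)x_n+O(hk^{-3/8}),$$
where the constant multiplying $L$ depends only on the data allowed for $L_0$. For small $L$, we obtain $x_n=O(k^{-3/8})$ on the second half of $\mathcal I$.

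*Step 4: heavy particles shrink.* For $l\le n$ in this second half, Lemma B.1(1,4) gives
$$\log(u^i_n/u^i_l)\le-c[u^i]+O(k^{-1/8})\le1-c[u^i].$$
Let $n$ be the last step of $\mathcal I$. The inequality first shows that $u^i_l\ge u^i_n/e$ throughout the second half. Applying it across that whole half then gives
$$u^i_n\le e\bar g\exp(-ck^{1/4}u^i_n).$$
So $u^i_n\le k^{-1/5}$ for large $N$. Hence $R_n\le k^{4/5}/c_1\le k^{5/6}$, and the state lies in $\mathcal B$. ∎

*Proof of Theorem 2.4.* Set
$$Y_j:=\exp\big((I_{jN}-k/2)_+/N\big)-1,$$
so that $Y_0=0$. On the event of Lemma C.3(1), $Y_{j+1}\le e^{-1/N}Y_j$. By Lemma A.2, we always have $I_{(j+1)N}\le I_{jN}+N$, and so $Y_{j+1}\le e(Y_j+1)$. Therefore
$$\mathbb EY_{j+1}\le\big(e^{-1/N}+e^{1-N^c}\big)\mathbb EY_j+e^{1-N^c},$$
and $\sup_j\mathbb EY_j\le CNe^{-N^c}$. Since $I_{jN}>k$ implies $Y_j\ge1/N$,
$$\sup_j\mathbb P(I_{jN}>k)\le CN^2e^{-N^c}.$$

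For $n\le4N$, apply Theorem 2.2. For larger $n$, choose a multiple $l_0$ of $N$ in $(n-3N,n-2N]$. By the last display and Lemma C.3(2), with probability at least $1-\exp(-N^c)$ the first visit to $\mathcal B$ after $l_0$ occurs by step $n-N$.

Apply Corollary B.4 at this stopping time. At least $Nh\ge k^6$ time units elapse before step $n$, so (8) holds. Moreover, step $n-1$ is regular and $\|m_{n-1}-m^\ast\|\le C/k$. Since also $\|\rho_{nh}-m^\ast\|\le C/k$, the last part of the proof of Theorem 2.2 gives (7). ∎

## D DEGENERACY OF THE EXACT-DENSITY SCHEME

*Proof of Proposition 3.1.* A positive kernel does not increase the distance $\operatorname{osc}\log(m/m')$. The recursion for $m^\circ_n$ therefore contracts this distance by the factor $1-h$, and $m_n^\circ$ converges geometrically to a fixed point $m^\circ$. With $f:=\log(m^\ast/m^\circ)$,
$$\log\frac{W^i_n}{W^j_n}=h\sum_{l=1}^n\big(f(X^i_l)-f(X^j_l)\big)+O(1).$$

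If $f$ were constant, then $m^\ast Q=m^\ast$. However, with $b=-\nabla\Phi$,
$$Q\Phi-\Phi=h\mathcal L\Phi+h^2\Big(\tfrac12b\cdot\nabla^2\Phi\,b+b\cdot\nabla\Delta\Phi+\tfrac12\Delta^2\Phi\Big)+O(h^3).$$
Integrating by parts with $m^\ast b=\nabla m^\ast$ gives
$$\int(Q\Phi-\Phi)\,dm^\ast=\frac{h^2}2\int|\nabla^2\Phi|^2\,dm^\ast+O(h^3).$$
This is positive for small $h$, because $\Phi$ is periodic and nonconstant. So $f$ is not constant.

The chains $X^i$ are independent, and they are uniformly ergodic because $Q$ is bounded below. Let $\chi$ solve $\chi-Q\chi=f-\bar f$, where $\bar f$ is the stationary mean of $f$. The martingale central limit theorem applies to $\sum_l(f(X^i_l)-\bar f)$. Its asymptotic variance is the stationary mean of $(\chi(X_1)-Q\chi(X_0))^2$, which is positive since $Q>0$ and $\chi$ is nonconstant.

Hence $|\log(W^i_n/W^j_n)|\to\infty$ in probability for each pair $i\ne j$. A single weight therefore carries asymptotically all the mass, and $\operatorname{ESS}_n\to1$ in probability. ∎
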